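# Identification of the degrees in sparse sums of spherical harmonics

Claude

*Autonomous unpublished manuscript*

A sparse Gegenbauer expansion of order $\alpha=\frac{d-1}{2}$ is a sum of a few axially symmetric spherical harmonics on the sphere $\mathbb S^d$. We fix $d\ge 2$, drop the symmetry, and ask how many samples reveal the significant degrees. For every $f\in L^2(\mathbb S^d)$, we show that $\mathcal O(N^{\alpha}\delta^{-d-1}\log N)$ random samples give, with high probability, the norms of all harmonic components of degree at most $N$ up to the error $\delta\|f\|_2$. This order is optimal for nonadaptive sampling and $N^{-1/3}\le\delta\le\frac18$. For bounded $f$, we allow the error $\delta\|f\|_\infty$ plus a quarter of the norm sought, and give a randomized algorithm with $N^\alpha\delta^{-2}$ samples and operations, up to logarithmic factors. For large $N$ and small $\delta$, this is optimal up to such factors even among adaptive algorithms. The common factor $N^\alpha$ is about the square root of the number of coefficients of one harmonic of degree $N$.

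*Key words and phrases*: sparse Legendre expansions, Gegenbauer polynomials, spherical harmonics, angular power spectrum, sparse Fourier transform, sample complexity.

AMS *Subject Classifications*: 65T40, 33C55, 41A45, 68Q17.

## 1 Introduction

In this paper, we study the cost of finding the degrees $n_j\le N$ from perturbed samples of a sum

$$H=Y_1+\dots+Y_M, \tag{1.1}$$

where $Y_j$ is an arbitrary spherical harmonic of degree $n_j$ on $\mathbb S^d$. We call such a sum *$M$-sparse*. Throughout, $d\ge2$ is fixed and $\alpha:=\frac{d-1}2$.

Potts and Tasche [13] reconstruct sparse Legendre and low order Gegenbauer expansions from $\mathcal O(M)$ samples near zero. They approximate the expansion by a trigonometric sum, find the degrees by a Prony–like method, and then solve a linear problem for the coefficients. Their motivating example [13, Example 2.2] is a harmonic function in the ball with few active multipole orders, assumed to be symmetric about a known axis. Without this assumption, the boundary values have the form (1.1).

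The algorithms in [4, 8, 12] also concern univariate expansions. Compressed sensing on the sphere [14] counts nonzero coefficients in a fixed basis, and a general harmonic of degree $N$ has about $N^{2\alpha}$ of them. Reconstruction of a general spherical polynomial of degree $N$ requires about $N^d$ samples [19]. We show that the degrees can be found from far fewer samples than the coefficients.

Let $a_n(f)$ be the $L^2$ norm of the component of degree $n$ of $f$. The numbers $a_n(f)^2$ form the *angular power spectrum*. For $p\in\{2,\infty\}$, a randomized algorithm *solves the problem* $\mathrm P_p(N,\delta)$ if, for every $f\in L^p(\mathbb S^d)$, it returns with probability at least $\frac23$ numbers $\tilde a_n$ such that

$$|\tilde a_n-a_n(f)|\le\tfrac14\,a_n(f)+\delta\,\|f\|_p\qquad(n=0,\dots,N). \tag{1.2}$$

The algorithm sees only point values of $f$. It is *nonadaptive* if it chooses all points before seeing a value. No smoothness or degree bound is imposed on $f$, so $f$ may contain noise. If the terms of (1.1) have comparable norms, then (1.2) with $p=2$ and $\delta$ of order $M^{-1/2}$ yields all degrees exactly, see Example 5.1. Our results are the following.

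* **Square integrable functions.** The problem $\mathrm P_2(N,\delta)$ is solved with $\mathcal O(N^\alpha\delta^{-d-1}\log N)$ uniform random samples (Theorem 3.2). For $N^{-1/3}\le\delta\le\frac18$, no nonadaptive algorithm has a smaller order, and adaptivity can save at most the logarithm (Corollary 3.4). For $M\le N/16$, even naming one degree of an $M$-sparse sum requires $M^{\alpha+1}N^\alpha$ samples, up to logarithms of $N$ and of the sample accuracy (Theorem 3.3).

* **Bounded functions.** The problem $\mathrm P_\infty(N,\delta)$ is solved with $N^\alpha\delta^{-2}$ samples *and operations*, up to logarithmic factors (Theorem 4.4). On $\mathbb S^2$, the running time thus grows essentially like $\sqrt N$. For large $N$ and small $\delta$, every algorithm needs at least $c\,N^\alpha\delta^{-2}(\log N)^{-1/2}$ samples (Theorem 4.5).

The closest earlier results known to us concern the estimation of quadratic functionals. Under boundedness or moment assumptions, sums over pairs of random samples estimate the norm of a projection from about the square root of its rank many samples [10, 11]. That principle accounts for the sample upper bound in $\mathrm P_\infty$. What we add is the law for arbitrary $L^2$ functions, the nearly linear running time, and lower bounds for freely chosen points.

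Several ideas come from elsewhere. Section 3 uses Sogge's $L^p$ estimate [16] and a polynomial version of Knapp's example (see [17]). The fast algorithm follows [13] in producing a trigonometric sum from samples near an equator, although here the equator is random and the reduction is an identity. It then uses standard sparse Fourier techniques [5, 9] and Levin's device of balancing many cheap trials against few expensive ones (see [6]). The proof of Theorem 4.5 adapts arguments developed for the Forrelation problem [1, 2, 15].

Section 2 provides the required facts on spherical harmonics and two polynomial constructions. Square integrable functions are treated in Section 3 and bounded functions in Section 4. Section 5 contains examples and describes the limits of the results.

## 2 Properties of spherical harmonics

Positive constants $C$, $c$ and all implied constants depend only on $d$. We assume $N\ge2$. Sampled functions are real–valued Borel functions, and norms refer to the uniform probability measure $\sigma$ on $\mathbb S^d\subset\mathbb R^{d+1}$.

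For the following basic facts see [3]. The space $\mathcal H_n$ of spherical harmonics of degree $n$ has dimension $D_n\asymp(n+1)^{2\alpha}$. The orthogonal projection onto it is

$$\Pi_nf(x)=\int Z_n(x\cdot y)f(y)\,\mathrm d\sigma(y),\qquad Z_n:=\frac{n+\alpha}{\alpha}\,C_n^{(\alpha)},$$

where $C_n^{(\alpha)}$ is the Gegenbauer polynomial and $|Z_n|\le D_n$ on $[-1,1]$. Thus $a_n(f)=\|\Pi_nf\|_2$. By the Funk–Hecke formula, the integral operator with a kernel $G(x\cdot y)$ acts on $\mathcal H_k$ as multiplication by

$$\kappa_k=\frac{c_d}{D_k}\int_0^\pi G(\cos\theta)\,Z_k(\cos\theta)\,(\sin\theta)^{2\alpha}\,\mathrm d\theta, \tag{2.1}$$

where $c_d$ normalizes the weight. If $Y\in\mathcal H_n$ and $P$ is a polynomial of degree at most $k$, then by orthogonality

$$PY\in\bigoplus_{|j-n|\le k}\mathcal H_j . \tag{2.2}$$

We use three inequalities. By [18, (7.33.6)] (compare [13, Lemma 4.1]),

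$$(\sin\theta)^\alpha\,|Z_n(\cos\theta)|\le C\,(n+1)^\alpha\qquad(\theta\in[0,\pi]). \tag{2.3}$$

Sogge's theorem [16] gives $\|Y\|_{2(d+1)/(d-1)}\le C(n+1)^{\alpha/(d+1)}\|Y\|_2$ for $Y\in\mathcal H_n$. By Hölder's inequality, it follows that

$$\|gY\|_2\le C\,N^{\alpha/(d+1)}\,\|g\|_{d+1}\,\|Y\|_2\qquad(Y\in\mathcal H_n,\ n\le N). \tag{2.4}$$

Finally, let $W$ be a polynomial of degree at most $2N$. Bernstein's inequality on great circles shows that $|W|\ge\frac12\|W\|_\infty$ on a cap of radius $\frac1{4N}$. Hence

$$\|W\|_\infty^r\le C\,2^rN^d\,\|W\|_r^r\qquad(r\ge1). \tag{2.5}$$

We write points of $\mathbb S^d$ as $x=(w,z)\in\mathbb C\times\mathbb R^{d-1}$ with $w=\sqrt{1-|z|^2}\,\mathrm e^{\mathrm i\varphi}$. In these coordinates,

$$\mathrm d\sigma=\omega_d\,\mathrm d\varphi\,\mathrm dz\qquad(|\varphi|\le\pi,\ |z|\le1)$$

with a constant $\omega_d$. The function $w^n$ is a complex spherical harmonic of degree $n$, and

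$$|w|^n\le\mathrm e^{-n|z|^2/2},\qquad\|w^n\|_2^2=\frac{\Gamma(\alpha+1)\,n!}{\Gamma(n+\alpha+1)}\asymp(n+1)^{-\alpha}. \tag{2.6}$$

We also note that for $S,b,r\ge0$,

$$|S-b^2|\le rb+r^2\quad\Longrightarrow\quad|\sqrt S-b|\le2r. \tag{2.7}$$

Indeed, use $|\sqrt S-b|\le|S-b^2|/b$ if $b>r$, and $|\sqrt S-b|\le|S-b^2|^{1/2}$ otherwise.

Our first construction removes the peaks of $Z_n$ at $\pm1$ and changes the operator $\Pi_n$ only slightly. For $B\in\mathbb N$, define polynomials $F_B$ and $G_{n,B}$ by

$$F_B(\cos\theta):=\Big(\frac{\sin B\theta}{B\sin\theta}\Big)^2,\qquad G_{n,B}:=\begin{cases}Z_n\,(1-F_B)^d& n\ge4dB,\\ Z_n& n<4dB.\end{cases}$$

**Lemma 2.1** *On $[-1,1]$ we have $|G_{n,B}|\le C\,((n+1)B)^\alpha$. The multipliers* (2.1) *of $G_{n,B}$ satisfy $|\kappa_n-1|\le C/B$ and $|\kappa_k|\le C/B$ for $k\ne n$. They vanish for $|k-n|>2dB$.*

*Proof.* For $n<4dB$, the claims follow from $|Z_n|\le D_n$. Let $n\ge4dB$. The quotient $\frac{\sin B\theta}{B\sin\theta}$ is the mean of the numbers $\cos((B-1-2j)\theta)$, $0\le j<B$. Therefore $0\le F_B\le1$ and $1-F_B(\cos\theta)\le B^2\theta^2$. Since $F_B$ is even,

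$$(1-F_B(\cos\theta))^d\le(1-F_B(\cos\theta))^{\alpha/2}\le\big(\tfrac\pi2B\sin\theta\big)^\alpha .$$

With (2.3), this proves the first claim.

Next, $Z_n-G_{n,B}=Z_n\chi$ with $\chi:=1-(1-F_B)^d$. The degree of $\chi$ is at most $2dB\le n/2$, and $0\le\chi\le dF_B$. By (2.2), the $k$th multiplier of $Z_n\chi$ vanishes unless $|k-n|\le2dB$. For the remaining $k$, by (2.1) and (2.3), its modulus is at most

$$C\int_0^\pi F_B(\cos\theta)\,\mathrm d\theta=\frac{C\pi}{B}.\qquad\blacksquare$$

The second construction gives sparse sums which are concentrated on a short and thin tube.

**Lemma 2.2** *Let $M,L\in\mathbb N$ with $M\le N/16$, and let $J:=\lfloor\frac N{4M}\rfloor$. There exist $M$-sparse sums $H_1,\dots,H_J$ of degree at most $N$ with pairwise disjoint sets of degrees, sets $\Omega_\lambda\subset\mathbb S^d$ for $\lambda\ge1$, and a number $0<v\le C\,L^dM^{-\alpha-1}N^{-\alpha}$ such that*

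$$\|H_j\|_\infty=1,\qquad\sigma(\Omega_\lambda)\le C\lambda^dv,\qquad|H_j|<\lambda^{-L}\ \text{ outside }\Omega_\lambda .$$

*If $L=d$, then also $\|H_j\|_1\le Cv$ and $\|H_j\|_2^2\ge cv$.*

*Proof.* 1. Put $B:=\lceil\frac M{6L}\rceil$, $k:=2B-1$, $r:=\sqrt{4L/(kN)}$ and $v:=r^{2\alpha}/B$. The bound on $v$ follows from $k\ge B\ge\frac M{6L}$. With the Chebyshev polynomial $T_k$, let

$$A(w):=\frac1B\sum_{l=0}^{B-1}w^l,\qquad S(s):=(-1)^{B-1}\,\frac{T_k(s)}{ks}.$$

Then $S$ is an even polynomial of degree $2B-2$ with $S(\sin t)=\frac{\sin kt}{k\sin t}$. For $n_j:=\lceil N/2\rceil+jM$, we define

$$E_j(x):=w^{n_j}\,A(w)^L\,S\Big(\frac{|z|}{kr}\Big)^L,\qquad H_j:=\operatorname{Re}E_j .$$

The factor after $w^{n_j}$ is a polynomial of degree at most $3L(B-1)\le\frac{M-1}2$. By (2.2), the $H_j$ are $M$-sparse with disjoint sets of degrees, all at most $N$.

2. Since $|1-w|\ge|\varphi|/\pi$, we have $|A(w)|\le\min\{1,\frac{2\pi}{B|\varphi|}\}$. Let $s:=\frac{|z|}{kr}$. For $s\le1$, we have $|S(s)|\le\min\{1,\frac1{ks}\}$. For $s>1$, we have $|T_k(s)|\le(2s)^k\le\mathrm e^{ks^2}$, while $|w|^{n_j}\le\mathrm e^{-N|z|^2/4}=\mathrm e^{-Lks^2}$. In both cases,

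$$|E_j(x)|\le\min\Big\{1,\frac{2\pi}{B|\varphi|}\Big\}^L\,\min\Big\{1,\frac r{|z|}\Big\}^L. \tag{2.8}$$

Also $E_j(1,0)=1$. The three displayed assertions follow with $\Omega_\lambda:=\{|\varphi|\le2\pi\lambda/B,\ |z|\le\lambda r\}$.

3. Let $L=d$. Integration of (2.8) gives $\|H_j\|_1\le Cv$. If $|\varphi|\le c/B$ and $|z|\le cr$ with small $c$, then

$$|w|^{n_j}\ge1-N|z|^2\ge\tfrac12,\qquad|A(w)-1|\le B\,(|\varphi|+|z|^2)\le\tfrac12,\qquad S(s)\ge\tfrac12 .$$

Hence $\|E_j\|_2^2\ge cv$. Only positive frequencies in $\varphi$ occur in $E_j$, so $\int E_j^2\,\mathrm d\sigma=0$ and $\|H_j\|_2^2=\frac12\|E_j\|_2^2$. $\blacksquare$

## 3 Square integrable functions

### 3.1 Estimation from pairs of samples

For the sum (1.1), the mean of $H(x)H(y)$ over all pairs with $x\cdot y=t$ is the sparse Gegenbauer expansion $\sum_na_n(H)^2Z_n(t)/D_n$. Thus $m$ samples of $H$ provide about $m^2$ very noisy values of this expansion. This suggests the following method.

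**Algorithm 3.1** (Power spectrum from pairs)

*Input*: $N$, $\delta\in(0,1]$, access to samples of $f$.

1. With a sufficiently large $C_0=C_0(d)$, put $m:=\lceil C_0N^\alpha\delta^{-d-1}\rceil$, $\tau:=(N^\alpha/m)^{2/(d+1)}$ and $B:=\lceil1/\tau\rceil$.

2. Draw independent uniform points $x_1,\dots,x_m$ and compute
$$V_n(f):=\frac1{m(m-1)}\sum_{i\ne j}f(x_i)f(x_j)\,G_{n,B}(x_i\cdot x_j)\qquad(n=0,\dots,N).$$

3. Carry out step 2 independently $\lceil C_0\log N\rceil$ times. Let $\tilde a_n$ be the median of the values $\sqrt{\max\{V_n(f),0\}}$.

*Output*: $\tilde a_0,\dots,\tilde a_N$.

**Theorem 3.2** *Algorithm 3.1 is nonadaptive and uses $\mathcal O(N^\alpha\delta^{-d-1}\log N)$ samples. For every $f\in L^2(\mathbb S^d)$, with probability at least $1-N^{-2}$,*

$$|\tilde a_n-a_n(f)|\le\delta\,\|f\|_2\qquad(n=0,\dots,N).$$

*Proof.* 1. By homogeneity, let $\|f\|_2=1$. Fix $n\le N$ and consider one execution of step 2. Let $\Omega:=\{|f|>4\sqrt m\}$ and $h:=f-f\mathbf 1_\Omega$. Then $\sigma(\Omega)\le\frac1{16m}$, so $V_n(f)=V_n(h)$ with probability at least $\frac{15}{16}$.

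The set $\Omega$ may carry most of the norm of $f$, but it contributes little to any single degree. Indeed, for $Y\in\mathcal H_n$ with $\|Y\|_2=1$, inequality (2.4) gives

$$\Big|\int_\Omega fY\,\mathrm d\sigma\Big|\le\|\mathbf 1_\Omega Y\|_2\le C\big(N^\alpha\sigma(\Omega)\big)^{1/(d+1)}\le C\sqrt\tau .$$

Therefore $b:=a_n(h)$ satisfies

$$|b-a_n(f)|\le C\sqrt\tau . \tag{3.1}$$

2. Let $\mathcal G$ be the operator with kernel $G_{n,B}(x\cdot y)$. By Lemma 2.1, the norm of $\mathcal G-\Pi_n$ on $L^2$ is at most $C\tau$. Since $\mathbb E\,V_n(h)=\langle\mathcal Gh,h\rangle$, we obtain $|\mathbb E\,V_n(h)-b^2|\le C\tau$. Hoeffding's variance formula [7] yields

$$\operatorname{Var}V_n(h)\le\frac4m\,\|h\,\mathcal Gh\|_2^2+\frac2{m(m-1)}\,\max|G_{n,B}|^2 .$$

As $B\le2/\tau$ and $N^\alpha/m=\tau^{\alpha+1}$, the last term is at most $C\tau^2$ by Lemma 2.1. Further, $|h|\le4\sqrt m$ implies $\|h\|_{d+1}^{d+1}\le(16m)^\alpha$. Using (2.4) again, we find

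$$\|h\,\Pi_nh\|_2^2\le C\,(Nm)^{\alpha/(\alpha+1)}\,b^2=C\,m\tau b^2,\qquad\|h\,(\mathcal G-\Pi_n)h\|_2^2\le C\,m\tau^2 .$$

Consequently $\operatorname{Var}V_n(h)\le C(\tau b^2+\tau^2)$.

3. By Chebyshev's inequality, $|V_n(h)-b^2|\le C(\sqrt\tau\,b+\tau)$ with probability at least $\frac{15}{16}$. Taking the positive part of $V_n(h)$ preserves this bound. By (2.7) and (3.1), with probability at least $\frac78$,

$$\Big|\sqrt{\max\{V_n(f),0\}}-a_n(f)\Big|\le C\sqrt\tau\le C\,C_0^{-1/(d+1)}\,\delta\le\delta .$$

For large $C_0$, the Chernoff bound shows that the median fails with probability at most $N^{-4}$. A union bound over $n$ completes the proof. $\blacksquare$

### 3.2 Lower bounds

**Theorem 3.3** *Let $1\le M\le N/16$ and $0<\varepsilon\le\frac12$. Consider a randomized algorithm which takes at most $m$ samples of a perturbation $f$ of $H$. Suppose that, for every nonzero $M$-sparse sum $H$ of degree at most $N$, it names one degree occurring in $H$ with probability at least $\frac23$.*

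*(i) If this holds whenever $|f-H|\le\varepsilon\|H\|_2$ pointwise, then*
$$m\ge c\,M^{\alpha+1}N^\alpha\,\big(\log\tfrac N\varepsilon\big)^{-d}.$$

*(ii) If this holds whenever $\|f-H\|_2\le\varepsilon\|H\|_2$, then $m\ge c_\varepsilon M^{\alpha+1}N^\alpha$, where $c_\varepsilon>0$ depends on $d$ and $\varepsilon$. If the algorithm is nonadaptive, then*
$$m\ge c_\varepsilon\,M^{\alpha+1}N^\alpha\log\tfrac NM .$$

*Proof.* 1. We take $H_1,\dots,H_J$ from Lemma 2.2, where $J\ge4$. Below we choose admissible perturbations $f_j$ of $H_j$ which vanish outside a common set $\Omega$. The algorithm receives $f_j\circ\rho$, with $j$ and $\rho\in\mathrm{SO}(d+1)$ uniform and independent. Rotations preserve degrees, so a correct answer determines $j$. We may fix the internal randomness so that $j$ is still found with probability at least $\frac23$.

Let $x_1,\dots,x_m$ be the points requested when all answers are zero. With probability at least $1-m\sigma(\Omega)$, no point $\rho x_i$ lies in $\Omega$, and then the output does not depend on $j$. Thus $\frac23\le m\sigma(\Omega)+\frac1J$, and so

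$$m\,\sigma(\Omega)\ge\tfrac5{12}. \tag{3.2}$$

2. For (i), note that $\|H_j\|_2\ge cN^{-d/2}$ by (2.5). Take $L:=\lceil C\log\frac N\varepsilon\rceil$, $\Omega:=\Omega_{\mathrm e}$ and $f_j:=H_j\mathbf 1_\Omega$. Then $|f_j-H_j|\le\mathrm e^{-L}\le\varepsilon\|H_j\|_2$, and (3.2) proves the claim.

3. For (ii), take $L:=d$ and $\eta:=c\,\varepsilon^2$ with small $c$. Let $f_j$ be $H_j$ rounded toward zero to a multiple of $\eta$. Since $|f_j-H_j|\le\min\{\eta,|H_j|\}$, we have

$$\|f_j-H_j\|_2^2\le\eta\,\|H_j\|_1\le\varepsilon^2\|H_j\|_2^2 .$$

All $f_j$ vanish outside $\Omega:=\Omega_\lambda$ with $\lambda:=\eta^{-1/d}$, and $\sigma(\Omega)\le Cv/\eta$. Now (3.2) gives the first bound.

If the points $x_i$ are fixed in advance, then with probability at least $\frac34$, at most $4m\sigma(\Omega)$ of the points $\rho x_i$ lie in $\Omega$. For such a rotation, the data take at most $(3/\eta)^{4m\sigma(\Omega)}$ different values as $j$ varies. The output is correct for at most that many indices $j$. Hence

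$$\tfrac23\le\tfrac14+\tfrac1J\,(3/\eta)^{4m\sigma(\Omega)} .$$

Since $\log\frac{5J}{12}\ge c\log\frac NM$, the second bound follows. $\blacksquare$

**Corollary 3.4** *Let $N^{-1/3}\le\delta\le\frac18$. The least number of samples of a nonadaptive algorithm for $\mathrm P_2(N,\delta)$ has the exact order*

$$N^\alpha\,\delta^{-d-1}\log N .$$

*Every adaptive algorithm needs at least $c\,N^\alpha\delta^{-d-1}$ samples.*

*Proof.* The upper bound is Theorem 3.2. For the lower bounds, use the functions of step 3 above with $\varepsilon=\frac18$ and $M:=\lfloor(8\delta)^{-2}\rfloor\le N^{2/3}/64$. Suppose that (1.2) holds for $f_j\circ\rho$. The Euclidean norm of $(\tilde a_n)$ over the degrees of $H_j$ is then at least $(\frac34\cdot\frac78-\frac9{64})\|H_j\|_2$. Over the degrees of any other $H_i$, it is at most $(\frac54\cdot\frac18+\frac9{64})\|H_j\|_2$, which is smaller. So the output determines $j$, and the preceding proof applies. $\blacksquare$

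## 4 Bounded functions

Algorithm 3.1 visits all pairs of samples. For bounded functions, we can avoid this. In this section, let $|f|\le1$. We assign unit cost to a sample, to a real arithmetic operation, to an evaluation of an elementary function or of $\Gamma$, and to drawing a uniform or normal random number.

### 4.1 Reduction to trigonometric sums

Let $K$ be a power of two. We treat the degrees $K\le n<2K$ together. For $\rho\in\mathrm{SO}(d+1)$, put

$$c_n(\rho):=K^{3\alpha/2}\int f(\rho x)\,\bar w^{\,n}\,\mathrm d\sigma(x),\qquad u_\rho(\theta):=\sum_{n=K}^{2K-1}c_n(\rho)\,\mathrm e^{\mathrm in\theta}.$$

The coefficient $c_n(\rho)$ depends only on $\Pi_nf$. Hence every frequency of $u_\rho$ is a degree occurring in $f$.

**Lemma 4.1** *(i) Let $\beta_n:=K^{-3\alpha/2}\sqrt{D_n}/\|w^n\|_2$. For $K\le n<2K$, we have $\beta_n\le C$ and, with the normalized Haar measure,*

$$a_n(f)^2=\beta_n^2\int|c_n(\rho)|^2\,\mathrm d\rho . \tag{4.1}$$

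*(ii) Given $\rho$ and $\theta$, one can generate from one sample of $f$, with $\mathcal O(1)$ operations, a random number $U(\theta)$ such that*

$$\mathbb E\,U(\theta)=u_\rho(\theta),\qquad\mathbb E\,|U(\theta)|^2\le V:=C\,K^\alpha\log^2(4K).$$

*The sampling point does not depend on $f$.*

*Proof.* 1. The complexification of $\mathcal H_n$ is irreducible under $\mathrm{SO}(d+1)$. Schur's orthogonality relations give

$$\int|\langle f\circ\rho,w^n\rangle|^2\,\mathrm d\rho=a_n(f)^2\,\|w^n\|_2^2/D_n,$$

which is (4.1). The bound on $\beta_n$ follows from (2.6).

2. Let $\psi:=\sum_{n=K}^{2K-1}w^n$, and let $R_\theta$ be the rotation $(w,z)\mapsto(\mathrm e^{\mathrm i\theta}w,z)$. Then

$$u_\rho(\theta)=K^{3\alpha/2}\int f(\rho R_\theta x)\,\overline{\psi(x)}\,\mathrm d\sigma(x),\qquad|\psi(x)|\le\frac{C\,\mathrm e^{-K|z|^2/2}}{|\varphi|+1/K}.$$

Draw $(\varphi,z)\in[-\pi,\pi]\times\mathbb R^{d-1}$ with the density

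$$p(\varphi,z):=\frac{(K/2\pi)^\alpha\,\mathrm e^{-K|z|^2/2}}{2\log(1+\pi K)\,(|\varphi|+1/K)} .$$

This takes $\mathcal O(1)$ operations, since $z$ is Gaussian and $\log(1+K|\varphi|)$ is uniform. If $|z|>1$, put $U(\theta):=0$. Otherwise let $x$ be the point with coordinates $(\varphi,z)$ and put

$$U(\theta):=\omega_d\,K^{3\alpha/2}\,f(\rho R_\theta x)\,\overline{\psi(x)}\,/\,p(\varphi,z).$$

Its mean is $u_\rho(\theta)$, and

$$\mathbb E|U(\theta)|^2\le C\,K^{2\alpha}\log(4K)\int_{-\pi}^\pi\frac{\mathrm d\varphi}{|\varphi|+1/K}\int_{\mathbb R^{d-1}}\mathrm e^{-K|z|^2/2}\,\mathrm dz\le C\,K^\alpha\log^2(4K).\qquad\blacksquare$$

We may assume $V\ge1$. Part (ii) implies $|u_\rho|^2\le V$, and thus

$$\sum_{n=K}^{2K-1}|c_n(\rho)|^2\le V. \tag{4.2}$$

The next lemma is a standard sparse Fourier argument (compare [5, 9]). We include the proof because our function values are random.

**Lemma 4.2** *Let $\rho$ be fixed, $0<t\le\sqrt V$ and $0<\zeta\le\frac12$. There is a nonadaptive procedure which, with probability at least $1-\zeta$, returns numbers $X_n\ge0$ with*

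$$\big|X_n-|c_n(\rho)|\big|\le t\qquad(K\le n<2K).$$

*It lists only the nonzero $X_n$. It uses $\mathcal O(Vt^{-2}\log^C\frac{2KV}{t^2\zeta})$ samples and operations.*

*Proof.* 1. Let $\ell:=\log_2(2K)$ and $Q:=\lceil2000\,V\ell^2/t^2\rceil$. In one round, choose $\theta$ uniformly in $[0,2\pi)$ and choose $q$ uniformly among the first $Q$ primes exceeding $Q$. For $h=0$ and for $h=2^{-i}\pi$, $0\le i<\ell$, compute by FFT

$$b_r(h):=\frac1q\sum_{l=0}^{q-1}U\Big(\theta+h+\frac{2\pi l}q\Big)\,\mathrm e^{-2\pi\mathrm irl/q}\qquad(r=0,\dots,q-1),$$

where all values of $U$ are generated independently. Given $q$ and $\theta$, the variance of $b_r(h)$ is at most $V/Q$, and its mean is $\sum_{k\equiv r\ (\mathrm{mod}\ q)}c_k(\rho)\,\mathrm e^{\mathrm ik(\theta+h)}$.

Fix $n$ and let $r\equiv n\pmod q$. A nonzero difference $k-n$ has at most $\ell-1$ prime divisors. Averaging over $\theta$ and $q$ and using (4.2), we get

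$$\mathbb E\,\big|b_r(h)-c_n(\rho)\,\mathrm e^{\mathrm in(\theta+h)}\big|^2\le V\ell/Q .$$

So with probability at least $\frac9{10}$, all $\ell+1$ errors are at most $t/10$. In that case we call the round *good for $n$*.

2. If the round is good for $n$ and $|c_n(\rho)|\ge t$, then the argument of $b_r(2^{-i}\pi)/b_r(0)$ differs from $2^{-i}\pi n$ by less than $\frac\pi2$ modulo $2\pi$. Given the lower binary digits of $n$, the two possibilities for the digit of $2^i$ lead to opposite angles. Hence the digits of $n$ can be read off successively. We apply this rule to each residue $r$ and retain the results lying in $[K,2K)$ as candidates.

3. Perform $\mathcal O(\log\frac{2K}\zeta)$ independent rounds. For each candidate $n$, let $X_n$ be the median of $|b_{n\bmod q}(0)|$ over all rounds. For other $n$, put $X_n:=0$. With probability at least $1-\zeta$, for every $n\in[K,2K)$ more than half of the rounds are good. Then every candidate is estimated within $t/10$, and every $n$ with $|c_n(\rho)|\ge t$ is a candidate. The cost bound follows from $q=\mathcal O(Q\log Q)$, the primes being found by a sieve. $\blacksquare$

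### 4.2 The fast algorithm

It remains to estimate the integral (4.1), which may be dominated by rare rotations. Those with $|c_n(\rho)|\approx t$ matter only if their measure is at least about $\delta^2/t^2$. They are therefore met in about $t^2/\delta^2$ trials. By Lemma 4.2, one trial at this accuracy costs about $V/t^2$. The product does not depend on $t$, so we can afford all dyadic levels.

**Algorithm 4.3** (Power spectrum from random equators)

*Input*: $N$, $\delta\in(0,1]$, access to samples of $f$ with $|f|\le1$.

1. Put $\delta_1:=c_0\delta$ with a sufficiently small $c_0=c_0(d)$, and $\nu:=\lceil6\log(100N)\rceil$. Let $\tilde a_0$ be the modulus of the mean of $\lceil10\,\delta^{-2}\rceil$ uniform samples.

2. For each power of two $K\le N$ and each $j\ge0$ with $t_j:=2^j\delta_1\le\sqrt V$, draw independent uniform rotations $\rho_{j,i}$ $(i=1,\dots,4^j\nu)$. Apply Lemma 4.2 to each of them with $t=t_j/5$, and call the results $X_n^{j,i}$. Here $1/\zeta$ is ten times the total number of these calls.

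3. With $g_j(x):=\int_{t_j}^{2t_j}2s\,\mathbf 1_{\{x>s\}}\,\mathrm ds$, compute for each $n\le N$ occurring in one of the lists
$$S_n:=\sum_j\frac1{4^j\nu}\sum_{i=1}^{4^j\nu}g_j(X_n^{j,i}),\qquad\tilde a_n:=\beta_n\sqrt{S_n}.$$

*Output*: The list of the computed pairs $(n,\tilde a_n)$. All other $\tilde a_n$ are zero.

**Theorem 4.4** *Algorithm 4.3 is nonadaptive and uses $\mathcal O(N^\alpha\delta^{-2}\log^C\frac N\delta)$ samples and operations. For every $f$ with $|f|\le1$, with probability at least $\frac23$,*

$$|\tilde a_n-a_n(f)|\le\tfrac14\,a_n(f)+\delta\qquad(n=0,\dots,N).$$

Thus, after scaling, it solves $\mathrm P_\infty(N,\delta)$, where we understand that in this problem $\|f\|_\infty$ is part of the input. If only an upper bound is known, that bound takes the place of $\|f\|_\infty$ in (1.2).

*Proof.* 1. Level $j$ of block $K$ costs $4^j\nu\cdot V/t_j^2=\nu V/\delta_1^2$, up to logarithmic factors. There are $\mathcal O(\log\frac N\delta)$ levels, and $\log\frac1\zeta=\mathcal O(\log\frac N\delta)$. Summing over $K$ and merging the lists by sorting gives the stated cost.

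2. The estimate of $a_0(f)$ fails with probability at most $\frac1{10}$. The probability that some call of Lemma 4.2 fails is also at most $\frac1{10}$. Fix $n\ge1$ and put $A:=a_n(f)/\beta_n$. Define $S_n^+$ and $S_n^-$ like $S_n$, with $X_n^{j,i}$ replaced by $\frac54|c_n(\rho_{j,i})|$ and $\frac56|c_n(\rho_{j,i})|$, respectively.

If $|X-y|\le t_j/5$ and $s\ge t_j$, then

$$\tfrac56\,y>s\quad\Longrightarrow\quad X>s\quad\Longrightarrow\quad\tfrac54\,y>s .$$

Hence $S_n^-\le S_n\le S_n^+$ when all calls succeed. We always have $\sum_jg_j(x)\le x^2$, and for $0\le x\le\sqrt V$ also $\sum_jg_j(x)\ge x^2-\delta_1^2$. By (4.1) and (4.2),

$$\sqrt{\mathbb E\,S_n^+}\le\tfrac54A,\qquad\sqrt{\mathbb E\,S_n^-}\ge\tfrac56A-\delta_1 .$$

3. Each $S_n^\pm$ is a sum of independent variables with values in $[0,b]$, where $b:=3\delta_1^2/\nu$. Its variance is at most $b\,\mathbb ES_n^\pm$. By Bernstein's tail inequality,

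$$|S_n^\pm-\mathbb ES_n^\pm|\le\delta_1\sqrt{\mathbb ES_n^\pm}+\delta_1^2$$

except with probability $2\exp(-\delta_1^2/(2b))\le\frac1{50N}$. These bounds hold for all $n\le N$ and both signs except with probability $\frac1{25}$. Then (2.7) yields $|\sqrt{S_n}-A|\le\frac14A+3\delta_1$. We multiply by $\beta_n\le C$ and choose $c_0$ so that $3\beta_n\delta_1\le\delta$. The total failure probability is less than $\frac13$. $\blacksquare$

### 4.3 A lower bound for adaptive sampling

The functions of Section 3.2 are difficult because they are hard to locate. We now show that the factor $N^\alpha$ remains necessary when $|f|=1$ everywhere.

**Theorem 4.5** *There are $N_0$ and $\delta_0>0$, depending only on $d$, such that the following holds for $N\ge N_0$ and $0<\delta\le\delta_0$. Suppose that a randomized, possibly adaptive algorithm takes at most $m$ samples. Suppose also that for every $f:\mathbb S^d\to\{-1,1\}$ it returns, with probability at least $\frac23$, a number $\tilde a$ with $|\tilde a-a_N(f)|\le\frac14a_N(f)+\delta$. Then*

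$$m\ge c\,N^\alpha\,\delta^{-2}\,(\log N)^{-1/2}.$$

*Proof.* We may assume that the algorithm always requests exactly $m$ distinct points. We say that it *accepts* if $\tilde a>3\delta$.

1. Fix $B=B(d)$ so large that the multipliers of $G_{N,B}$ satisfy $\kappa_N\ge\frac12$, and let $N\ge4dB$. Let $(Y_{k,l})_l$ be an orthonormal basis of $\mathcal H_k$ and $\kappa_k^\pm:=\max\{\pm\kappa_k,0\}$. With independent standard normal variables $\gamma_{k,l}^\pm$, put

$$u^\pm:=20\,\delta\sum_{k,l}\sqrt{\kappa_k^\pm/D_N}\;\gamma_{k,l}^\pm\,Y_{k,l}.$$

By Lemma 2.1, these are polynomials of degree at most $2N$ with $\mathbb E\,u^\pm(x)^2\le C\delta^2$. The difference of their covariance functions is $\Delta(x\cdot y)$, where $\Delta:=400\,\delta^2G_{N,B}/D_N$. Thus

$$\Delta(1)=0,\qquad\max|\Delta|\le C\,\delta^2N^{-\alpha}. \tag{4.3}$$

Moreover $a_N(u^-)=0$. For large $N$, Chebyshev's inequality gives $a_N(u^+)\ge10\,\delta$ with probability at least $0.99$.

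2. Consider first an auxiliary experiment. For a polynomial $u$, the $i$th request $x_i$ is answered by the sign of $u(x_i)+\xi_i$, where the $\xi_i$ are independent standard normal variables. Let $\Psi(u)$ be the probability of acceptance. We claim that

$$|\mathbb E\,\Psi(u^+)-\mathbb E\,\Psi(u^-)|\le C\,m\,\delta^2N^{-\alpha}\sqrt{\log N}. \tag{4.4}$$

Write $\mathbb E_u$ for the expectation in the experiment with $u$, and $I$ for the indicator of acceptance. Multiplying the conditional Gaussian densities of the values $u(x_i)+\xi_i$, we obtain for a polynomial $Y$

$$\Psi(u+Y)=\mathbb E_u\Big[I\,\exp\Big(\sum_i\xi_iY(x_i)-\frac12\sum_iY(x_i)^2\Big)\Big].$$

This holds for adaptive requests too, since $x_i$ is determined before $\xi_i$ is drawn. It shows that $\Psi$ is smooth with bounded derivatives on the polynomials of degree at most $2N$, and that

$$\partial_Y^2\Psi(u)=\mathbb E_u\Big[I\,\Big(\big(\textstyle\sum_i\xi_iY(x_i)\big)^2-\sum_iY(x_i)^2\Big)\Big].$$

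Let $u_t:=\sqrt t\,u^++\sqrt{1-t}\,u^-$. Gaussian integration by parts and $\Delta(1)=0$ give

$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,\Psi(u_t)=\frac{200\,\delta^2}{D_N}\sum_{k,l}\kappa_k\,\mathbb E\,\partial_{Y_{k,l}}^2\Psi(u_t)=\mathbb E\,\mathbb E_{u_t}\Big[I\sum_{i=1}^m\xi_i\,W_i(x_i)\Big],$$

where $W_i(x):=\sum_{j<i}\xi_j\,\Delta(x\cdot x_j)$. The terms $\xi_iW_i(x_i)$ are martingale differences. So the modulus of the derivative is at most $(\sum_i\mathbb E\|W_i\|_\infty^2)^{1/2}$.

For fixed $x$ and real $s$, successive conditioning yields $\mathbb E\,\mathrm e^{sW_i(x)}\le\exp(\frac12s^2m\max|\Delta|^2)$. Hence $\mathbb E|W_i(x)|^r\le(C\sqrt{rm}\,\max|\Delta|)^r$ for $r\ge2$. By (2.5) with $r=2+\log N$,

$$\mathbb E\,\|W_i\|_\infty^2\le C\,m\,\max|\Delta|^2\,\log N .$$

Together with (4.3), this proves (4.4).

3. Now we pass to functions. Partition the sphere into finitely many cells of diameter at most $h$. Let $\xi$ be constant on each cell, with independent standard normal values, and put $f^\pm:=\operatorname{sign}(u^\pm+\xi)$, where $\operatorname{sign}0:=1$. The run on $f^\pm$ can be coupled with the auxiliary experiment for $u^\pm$ until a cell is visited twice. The points of the auxiliary experiment are distinct, and their distribution does not depend on $h$. So the probability of a second visit tends to zero as $h\to0$. Therefore the acceptance probability for $f^\pm$ tends to $\mathbb E\,\Psi(u^\pm)$.

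Given $u^\pm$, the mean of $f^\pm(x)$ is $\Phi(u^\pm(x))$ with $\Phi(t):=\operatorname{erf}(t/\sqrt2)$. The restrictions of $f^\pm-\Phi(u^\pm)$ to the cells $\Omega$ are conditionally independent, centered and bounded by $2$. Hence

$$\mathbb E\,a_N\big(f^\pm-\Phi(u^\pm)\big)^2\le4D_N\sum_\Omega\sigma(\Omega)^2\longrightarrow0\qquad(h\to0).$$

Further, $|\Phi(t)-\sqrt{2/\pi}\,t|\le t^2$ and $\mathbb E\|(u^\pm)^2\|_2^2\le C\delta^4$. For small $\delta_0$ and $h$, it follows that

$$\big|a_N(f^\pm)-\sqrt{2/\pi}\;a_N(u^\pm)\big|\le\delta$$

with probability at least $0.98$. Thus each of the events $a_N(f^-)\le\delta$ and $a_N(f^+)\ge6\delta$ has probability at least $0.97$. A correct estimate is at most $2.25\,\delta$ in the first case and at least $3.5\,\delta$ in the second. So the acceptance probabilities differ by at least $2\cdot0.97\cdot\frac23-1>\frac14$. Letting $h\to0$ and using (4.4), we obtain the assertion. $\blacksquare$

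## 5 Examples

**Example 5.1** Let $f=H+g$, where $H$ is the sum (1.1) with distinct degrees $n_j\le N$. Suppose that, for known $\gamma>0$ and fixed $\Lambda\ge1$,

$$\|Y_j\|_2\ge\gamma\quad(j\le M),\qquad a_n(g)\le\tfrac\gamma5\quad(n\le N),\qquad\|f\|_p\le\Lambda\gamma\sqrt M .$$

The total norm of the noise $g$ may be comparable to that of $H$. Take $\delta:=1/(8\Lambda\sqrt M)$. Then (1.2) gives $\tilde a_n\ge0.475\,\gamma$ for the degrees $n_j$, and $\tilde a_n\le0.375\,\gamma$ for all other $n$. Thus the degrees are recovered exactly with probability at least $\frac23$.

For $p=2$, this takes $\mathcal O(M^{\alpha+1}N^\alpha\log N)$ samples. For $p=\infty$, it takes $MN^\alpha$ samples and operations up to logarithmic factors. The constants depend on $\Lambda$. In the Legendre case $d=2$, the two orders are $M^{3/2}\sqrt N\log N$ and $M\sqrt N$. No separation of the degrees is needed. $\square$

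**Example 5.2** Let the $Y_j$ be independent centered isotropic Gaussian harmonics on $\mathbb S^2$ of distinct degrees, with $\mathbb E\|Y_j\|_2^2=1$. By (2.5) with $r=2+\log N$, we have $\|H\|_\infty\le C\sqrt{M\log N}$ with probability at least $0.99$. On this event, Algorithm 4.3 finds with probability at least $\frac23$ every degree with $\|Y_j\|_2\ge\frac12$, and no degree absent from $H$. It takes $M\sqrt N$ operations up to logarithmic factors, although $H$ may have about $MN$ independent coefficients. $\square$

**Example 5.3** In contrast to the axially symmetric setting of [13], randomization is necessary, even for $M=1$ and exact data. Suppose that a deterministic algorithm takes fewer than $D_{N-1}\asymp N^{2\alpha}$ samples, and answer all its requests by zero. Both $\mathcal H_{N-1}$ and $\mathcal H_N$ contain a nonzero function vanishing at the requested points. The algorithm is wrong for one of them. $\square$

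**Remark 5.4** Our error bounds are relative to a norm of the whole function, so a term much weaker than the others requires a correspondingly small $\delta$. The terms of the sums in Lemma 2.2 need not have comparable norms, and we do not claim that the powers of $M$ in Example 5.1 are optimal for that narrower class. Finally, the nearly linear running time is proved only for functions with a known uniform bound. We do not know whether it can be reached for $\mathrm P_2(N,\delta)$. $\square$

## References

[1] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 47:982–1038, 2018.

[2] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In *STOC*, 2021.

[3] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York, 2013.

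[4] A. Gilbert, A. Gu, C. Ré, A. Rudra, and M. Wootters. Sparse recovery for orthogonal polynomial transforms. In *ICALP*, 2020. arXiv:1907.08362.

[5] A. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss. Near-optimal sparse Fourier representations via sampling. In *STOC*, 2002.

[6] O. Goldreich. *Introduction to Property Testing.* Cambridge Univ. Press, 2017.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

[8] X. Hu, M. Iwen, and H. Kim. Rapidly computing sparse Legendre expansions via sparse Fourier transforms. *Numer. Algorithms*, 74:1029–1059, 2017.

[9] M. Iwen. Combinatorial sublinear-time Fourier algorithms. *Found. Comput. Math.*, 10:303–338, 2010.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[11] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 24:659–681, 1996.

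[12] T. Peter, G. Plonka, and D. Roşca. Representation of sparse Legendre expansions. *J. Symbolic Comput.*, 50:159–169, 2013.

[13] D. Potts and M. Tasche. Reconstruction of sparse Legendre and Gegenbauer expansions. *BIT Numer. Math.*, 56:1019–1043, 2016. Statement numbers refer to the preprint.

[14] H. Rauhut and R. Ward. Sparse recovery for spherical harmonic expansions. arXiv:1102.4097, 2011.

[15] R. Raz and A. Tal. Oracle separation of BQP and PH. In *STOC*, 2019.

[16] C. D. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.*, 77:123–138, 1988.

[17] R. S. Strichartz. Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Math. J.*, 44:705–714, 1977.

[18] G. Szegő. *Orthogonal Polynomials.* Amer. Math. Soc., Providence, RI, 4th edition, 1975.

[19] A. Zandieh, I. Han, and H. Avron. Near optimal reconstruction of spherical harmonic expansions. arXiv:2202.12995, 2022.
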